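# Recovery of Time-Varying Conductances from the Spike Times of a Stochastic Integrate-and-Fire Neuron

Claude

*Autonomous unpublished manuscript*

We ask how much of a neuron's synaptic input can be learned from its spike times. The model is a nonlinear integrate-and-fire cell with additive white noise, driven during a finite stimulus by finitely many bounded conductances with arbitrary time courses. Given the baseline dynamics, we prove that the distribution of the spike train determines every conductance, provided that the channels have known current-voltage curves, linearly independent between reset and threshold. For analytic curves, it determines the input current at almost every time and every subthreshold voltage, even if the curves and their number are unknown. When the conductances are linear filters of a stimulus with fixed temporal resolution, we construct a weighted likelihood that is strongly concave in all the filters, with probability tending to one. For the leaky model with known baseline, we show that excitation and inhibition of smoothness $\beta$ have minimax squared error of order $n^{-2\beta/(2\beta+3)}$ from $n$ trials. The proofs use short interspike intervals, and the constants in the error bounds are very large.

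## 1 Introduction

Excitatory and inhibitory conductances are usually separated by recording from inside a cell at two or more holding potentials (Borg-Graham et al., 1998). An extracellular electrode neither measures nor controls the voltage. Moreover, a neuron can be made to fire sooner by adding excitation or by removing inhibition. One might therefore expect spike times to reveal only a net drive.

Paninski, Pillow and Simoncelli (2004) showed how to fit a noisy leaky integrate-and-fire model to spike times. For a fixed leak, their argument makes the log-likelihood concave in the stimulus filter and the post-spike current. It requires the voltage to depend linearly on the input, and they left three cases open: synaptic conductances, nonlinear subthreshold dynamics, and conductances that depend on recent firing. These cases raise two questions. Do spike times contain the required information, and can it be extracted by a tractable optimization?

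There is empirical evidence for a positive answer. Latimer et al. (2014, 2019) inferred excitatory and inhibitory filters from retinal spike trains, using a parametric point-process model. Kim and Shinomoto (2012) tracked nonstationary inputs through the rate and irregularity of firing. Iolov et al. (2014) fitted a leaky model with sinusoidal input.

The mathematical results that we know concern either one function of time or time-independent coefficients. A Brownian first-passage distribution determines one moving boundary (Chen et al., 2011; Ekström and Janson, 2016). Bal and Chou (2004) reconstruct a time-independent drift from a first-passage distribution when it is already known on half of the domain. Newton and Vega Coso (2026) obtain minimax rates for time-independent coefficients when the starting point varies and is observed.

In this paper we treat any finite number of unknown functions of time, with one fixed reset potential. Our main result is that, for given baseline dynamics and linearly independent current-voltage curves, spike times determine all the conductances (Theorem 1). The same analysis gives a concave fitting criterion for conductance-based and nonlinear encoding models of fixed temporal resolution (Theorem 2). For the leaky model with known baseline, we find the optimal rate at which excitation and inhibition can be separated (Theorem 3). Under further conditions, stated in section 6, uniqueness extends to an unknown baseline, hidden gating variables, and spike-triggered conductances.

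## 2 The Model

Between spikes, the voltage obeys

$$dV=\big(f(V)+I(t,V)\big)\,dt+dW_t,\qquad I(t,v)=g(t)\cdot\phi(v)=\sum_{j=1}^J g_j(t)\phi_j(v),\tag{1}$$

where $W$ is a standard Brownian motion. When $V$ reaches 1, the cell spikes and $V$ is reset to 0. Other values of the threshold, reset and noise amplitude reduce to these by a change of units.

The *baseline* $f$ is the membrane current without a stimulus. It is affine for the leaky model and contains an exponential term for the exponential integrate-and-fire model. The function $\phi_j$ is the current-voltage curve of channel $j$. Examples are $\phi_j=1$ for injected current, $E_j-v$ for an ordinary synapse, and $(E_j-v)/(1+ae^{-bv})$ for an NMDA synapse. We assume throughout that $f$ and $\phi$ are Lipschitz on $(-\infty,1]$. We call the channels *independent* if $\phi_1,\dots,\phi_J$ are linearly independent on $[0,1]$.

The vector $g(t)$ contains the evoked conductances, measured from their baseline values. We assume that it is measurable, that $|g|\le M$, and that it vanishes outside the stimulus period $[0,T]$. Neither $M$ nor $T$ need be small.

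A trial starts with a spike at $t_0=-2$, and the subsequent spike times $t_1<t_2<\cdots$ are recorded until time $T+1$. The voltage is never observed.

## 3 The Estimation Problem

Let $K_g(s,\ell)$ be the probability density that an interspike interval beginning at time $s$ has length $\ell$. This function specifies the distribution of the spike train. For zero drift it equals

$$k(\ell)=(2\pi\ell^3)^{-1/2}e^{-1/(2\ell)}.$$

Unlike the firing rate, $K_g$ is a function of two variables. Intervals that start at different times sample the same conductances at different voltages, and so act like different holding potentials.

**Theorem 1.** *Suppose that two cells of the form (1) have the same baseline and the same spike-train distribution.*

*(a) If they have the same independent channels, their conductances agree at almost every time.*

*(b) If their current-voltage curves are real analytic, but possibly different in shape and number, their input currents $I(t,v)$ agree for almost every $t$ and all $v\le1$.*

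For analytic curves, independence is also necessary in (a), since a linear relation among the curves gives different conductances with the same current.

The proof is in appendix A; here is the idea. During a short interval the voltage travels from reset to threshold along a nearly straight line. Perturbing $g$ by $h$ therefore changes $\log K_g(s,\ell)$ by approximately

$$X_\ell h(s)=\int_0^1 h(s+\ell x)\cdot\phi(x)\,dx.\tag{2}$$

This is an X-ray transform of the current in the time-voltage plane. Intervals of length $\ell$ separate the channels at frequencies near $1/\ell$, so every scale of $\ell$ supplies comparable information about its own frequency band. The errors are of order $\sqrt\ell$ and can be summed over scales. An exponential weight in time takes care of the low frequencies.

The connection between short-time transition probabilities and X-ray transforms is due to Albeverio et al. (1989); see also Albeverio and Marinelli (2004). They use it for time-independent drifts in two or more dimensions, where the limit $\ell\to0$ gives integrals over all chords of a domain. Here that limit retains only one combination of the conductances, and the others must be recovered from intervals of positive length.

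## 4 Computational methods

Now let the conductances be linear filters of a stimulus:

$$g(t)=\mathbf x(t)\theta,\qquad \theta\in\Theta\subset\mathbb R^d.$$

The $J\times d$ feature matrix $\mathbf x(t)$ is observed, and is independent and identically distributed across trials. No stimulus need be repeated. We assume that the columns of $\mathbf x$ belong to a fixed finite-dimensional space $\mathcal S$ of bounded functions vanishing outside $[0,T]$. For example, $\mathcal S$ may consist of the functions that are constant on each video frame. This fixes the temporal resolution and places no limit on $d$.

Let $\Theta$ be compact and convex, with $|\mathbf x(t)\theta|\le M$ for all $\theta\in\Theta$ and all possible stimuli. Put

$$G_{\mathbf x}=\int\mathbf x(t)^{\mathsf T}\mathbf x(t)\,dt,\qquad G=E\,G_{\mathbf x},\qquad D=E\big(\operatorname{tr}G^{-1}G_{\mathbf x}\big)^2.$$

We assume that $G$ is finite and invertible and that $D<\infty$. The norm $\|\theta\|_G^2=\theta^{\mathsf T}G\theta$ is the mean integrated squared conductance.

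Write $\ell_i=t_{i+1}-t_i$. For one trial, define the weighted log-likelihood

$$\mathcal L(\theta)=\sum_{-1\le t_i\le T}e^{-2\lambda t_i}\Big[w(\ell_i)\log K_\theta(t_i,\ell_i)-\int w(\ell)K_\theta(t_i,\ell)\,d\ell\Big],\tag{3}$$

where

$$w(\ell)=\frac{1\{\ell_0\le\ell\le1/\lambda\}}{\ell\,k(\ell)},\qquad\lambda\ge1.$$

An interval unfinished at time $T+1$ has weight zero. Let $\mathcal L_n$ be the average of (3) over $n$ trials. The densities $K_\theta$ can be computed by the usual Fokker-Planck method (Paninski et al., 2004).

**Theorem 2.** *Suppose that the baseline and the channels are known, and that the channels are independent. There are positive constants $\lambda,\ell_0,c,C$, depending only on $f,\phi,M,T$ and $\mathcal S$, such that the following holds for every true parameter $\theta^*\in\Theta$. On an event $\mathcal E$ of probability at least $1-CD/n$,*

$$\nabla^2\mathcal L_n(\theta)\preceq-c\,G\qquad\text{for all }\theta\in\Theta.$$

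*On this event $\mathcal L_n$ has exactly one local maximum $\hat\theta$ in $\Theta$, and*

$$E\big[\|\hat\theta-\theta^*\|_G^2\,1_{\mathcal E}\big]\le C\,d/n.$$

Thus projected gradient ascent, from any starting point, fits the filters of all channels together. The theorem concerns the weighted criterion (3) and makes no claim about the ordinary likelihood. The use of exponential weights to make an inverse problem convex goes back to Klibanov and Ioussoupova (1995). The proof is in appendix B.

## 5 Temporal Resolution

We next drop the filter model and repeat one stimulus on $n$ independent trials. Consider the standard conductance-based cell,

$$dV=\big[g_L(E_L-V)+g_e(t)(E_e-V)+g_i(t)(E_i-V)\big]dt+dW_t,\tag{4}$$

with $g_L,E_L$ and $E_e\ne E_i$ known. Let $\mathcal G_\beta$ be the set of $g=(g_e,g_i)$ that vanish outside $[0,T]$ and have Hölder norm of order $\beta$ at most $M$ on $\mathbb R$.

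**Theorem 3.** *For every $\beta,M,T>0$ there are $c,C>0$ such that, in model (4),*

$$c\,n^{-\frac{2\beta}{2\beta+3}}\le\inf_{\hat g}\sup_{g\in\mathcal G_\beta}E\int_0^T|\hat g-g|^2\,dt\le C\,n^{-\frac{2\beta}{2\beta+3}}.$$

*The infimum is over all estimators based on the spike times of $n$ trials.*

Direct observation of a function in white noise gives the exponent $2\beta/(2\beta+1)$, and observation of its integral gives $2\beta/(2\beta+3)$. In this sense, separating excitation from inhibition by spike times costs exactly one derivative.

The estimator, given in appendix C, is based on the integral equation of Fortet (1943), which Ditlevsen and Ditlevsen (2008) and Iolov et al. (2014) used for parametric estimation. The lower bound comes from changes in total conductance that leave the current at threshold unchanged.

## 6 Extensions

The following results concern uniqueness only. They are proved in appendix D.

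### 6.1 Unknown baseline

The baseline is itself determined if the input ends abruptly. An experimenter can arrange this by ending the stimulus with a current pulse, whose amplitude need not be known.

**Theorem 4.** *Consider two cells of the form (1), with continuously differentiable baselines $f,\tilde f$ and possibly different channels. Suppose that their spike trains have the same distribution on $[-2,\infty)$, and that in the first cell $I(t,0)$ has a nonzero limit as $t\uparrow T$. Then $f=\tilde f$ on $(-\infty,1]$.*

For analytic channels, Theorems 1 and 4 together show that such an experiment determines the entire drift $f(v)+I(t,v)$.

### 6.2 Hidden gating variables

Replace $f(V)$ in (1) by $f(V,\xi)$, where an unobserved vector $\xi$ follows $d\xi/dt=\alpha(V,\xi)$ and stays in a compact set. At each spike, $\xi$ is transformed by a fixed measurable map of that set, possibly the identity. Assume that $\alpha$ is bounded and Lipschitz, that $f$ is Lipschitz in $v$ uniformly in $\xi$, and that

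$$|f(v,\xi)-f(v,\xi')|\le C(1+|v|)\,|\xi-\xi'|.$$

This covers adaptation currents and subthreshold Hodgkin-Huxley gating with bounded rates. A spike no longer erases the cell's memory.

**Theorem 5.** *Theorem 1 holds for two such cells with the same $f$, $\alpha$, spike map, and initial distribution of $\xi$.*

### 6.3 Spike-triggered conductances

Return to (1), and replace $g(t)$ by $g(t)+\sum_{t_i<t}\chi(t-t_i)$. Here $\chi$ is an unknown bounded measurable $\mathbb R^J$-valued kernel that vanishes on some initial interval $[0,\varepsilon]$.

**Theorem 6.** *Given the baseline and independent channels, the spike-train distribution determines $g$ almost everywhere, and $\chi$ almost everywhere on $[0,T+3]$.*

## 7 Discussion

Within model (1), spike times separate any finite number of independent channels, with no parametric assumption on their time courses. Synaptic conductances and nonlinear dynamics also admit a concave fitting criterion under the conditions of Theorem 2. For the third case left open by Paninski et al. (2004), conductances that depend on firing, we have proved identifiability for kernels with a delayed onset, but not concavity.

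The main limitation is quantitative. Short intervals are rare, so our upper bounds contain factors such as $e^{2\lambda T}$ and $1/k(\ell_0)$. They establish the dependence on $n$ and $d$, but do not give realistic recording times. The proofs also rely on white noise and a sharp threshold, which are idealizations at short time scales. It would be useful to know how much better the constants become when intervals of typical length are used.

Two mathematical questions remain open here: the minimax rate for three or more channels, and uniqueness for currents $I(t,v)$ that are not finite sums of products.

## Appendix A: Proof of Theorem 1

The positive constants $c,C$ may change from line to line. They do not depend on $\lambda$ until $\lambda$ has been fixed. Define

$$\|h\|_\lambda^2=\int e^{-2\lambda t}|h(t)|^2dt,\qquad |h|_{s,\ell}^2=\int_0^1\frac{|h(s+\ell x)|^2}{\pi\sqrt{x(1-x)}}\,dx.$$

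For any probability measure $\nu$ on $[0,1]$ and $\ell\le1/\lambda$, translation in $s$ gives

$$\iint e^{-2\lambda s}|h(s+\ell x)|^2\,\nu(dx)\,ds\le e^2\|h\|_\lambda^2.\tag{5}$$

In particular,

$$\int_0^{1/\lambda}\!\!\int e^{-2\lambda s}\,\ell\,|h|_{s,\ell}^2\,ds\,\frac{d\ell}{\ell}\le\frac{e^2}{\lambda}\|h\|_\lambda^2.\tag{6}$$

Put $F_g(s,\ell)=\log\big(K_g(s,\ell)/k(\ell)\big)$. Let $F_g'[h]$ and $F_g''[h]$ be the first two derivatives of $r\mapsto F_{g+rh}$ at $r=0$.

**Lemma 1.** *Let $g$ be measurable, with any support, and $|g|\le M$. Then $K_g>0$, and $|F_g(s,\ell)|\le C$ for $\ell\le T+4$. There is $\ell_1\in(0,1]$, independent of $g$, such that for $\ell\le\ell_1$ and bounded $h$,*

$$|F_g'[h]-X_\ell h(s)|\le C\sqrt\ell\,|h|_{s,\ell},\qquad |F_g''[h]|\le C\ell\,|h|_{s,\ell}^2.$$

*Proof.* We use two standard facts. Girsanov's formula holds for nonanticipating drifts of linear growth (Karatzas and Shreve, 1991, section 3.5). Brownian motion started at $y>0$ and conditioned to first hit zero at time $\ell$ is a three-dimensional Bessel bridge (Williams, 1974). Their combination is a known representation of first-passage densities (Pauwels, 1987; Ichiba and Kardaras, 2011).

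*Representation.* Allow the starting voltage to be $1-y$. Let $U$ be a standard Brownian bridge in $\mathbb R^3$ and $\mathbf e$ a unit vector. In the scaled time $x\in[0,1]$, set

$$R_x=|(1-x)y\,\mathbf e+\sqrt\ell\,U_x|,\qquad V_x=1-R_x.$$

By Itô's formula, for a standard Brownian motion $\mathcal W$,

$$dV_x=\eta_x\,dx+\sqrt\ell\,d\mathcal W_x,\qquad \eta_x=\frac{R_x}{1-x}-\frac{\ell}{R_x}.\tag{7}$$

With $\mu_x=f(V_x)+g(s+\ell x)\cdot\phi(V_x)$, the first-passage density is

$$\frac{y\,e^{-y^2/(2\ell)}}{\sqrt{2\pi\ell^3}}\;EZ,\qquad Z=\exp\Big(\int_0^1\mu\,dV-\frac\ell2\int_0^1\mu^2dx\Big).\tag{8}$$

We always use this version of the density. For $y=1$, it gives $F_g=\log EZ$.

*Moments.* Let $\Gamma=1+|\mathcal W_1|+\sup_x(1-x)^{-1/3}|U_x|$. By Fernique's theorem, $Ee^{c\Gamma^2}\le C$. Since $|R_x-(1-x)y|\le\sqrt\ell\,|U_x|$,

$$\int_0^1\Big|\frac{R_x}{1-x}-y\Big|\,dx\le3\sqrt\ell\,\Gamma.$$

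Integrating (7), with $V_1-V_0=y$, then gives $\int_0^1\ell R_x^{-1}dx\le4\sqrt\ell\,\Gamma$. Therefore

$$\int_0^1|\eta_x-y|\,dx\le7\sqrt\ell\,\Gamma,\qquad|\mu_x|\le C(1+y+\sqrt\ell\,\Gamma).\tag{9}$$

For $y=1$, Jensen's inequality shows that $EZ$ is bounded below on each bounded range of $\ell$.

The exponential of $2p\sqrt\ell\int\mu\,d\mathcal W-2p^2\ell\int\mu^2dx$ has mean at most one. By Cauchy-Schwarz,

$$(EZ^p)^2\le E\exp\Big(2p\int\mu\eta\,dx+2p^2\ell\int\mu^2dx\Big).\tag{10}$$

For $1\le p\le5$ and $\ell\le1$, the exponent is at most $C(1+y^2+\ell\Gamma^2)$. Hence $EZ^p\le Ce^{Cy^2}$ for $\ell\le\ell_1$, if $\ell_1$ is small enough.

After reducing $\ell_1$, the density (8) at $\ell=\ell_1$ is bounded uniformly in $y$. The Markov property at time $s+\ell-\ell_1$ then bounds $K_g(s,\ell)$ for every $\ell>\ell_1$. This proves the bounds on $F_g$.

*Derivatives.* Take $y=1$ and $\ell\le\ell_1$. Abbreviate $h(s+\ell x)$ to $h$, and put

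$$S=\int_0^1h\cdot\phi(V)\,(dV-\ell\mu\,dx).$$

Let $\mathsf E$ and $\mathsf{Var}$ refer to the probability measure with density $Z/EZ$. The moment bounds, applied with $M+1$ in place of $M$, justify differentiation under the expectation:

$$F_g'[h]=\mathsf ES,\qquad F_g''[h]=\mathsf{Var}\,S-\ell\,\mathsf E\!\int_0^1(h\cdot\phi(V))^2dx.$$

The last term is $O(\ell|h|_{s,\ell}^2)$, because $|\phi(V)|\le C\Gamma$. By Hölder's inequality and $EZ^5\le C$, it suffices to prove

$$\|S-X_\ell h(s)\|_{L^{5/2}}\le C\sqrt\ell\,|h|_{s,\ell}\tag{11}$$

under the original bridge measure. By (7),

$$S-X_\ell h(s)=\int h\cdot\big(\phi(V_x)\eta_x-\phi(x)\big)dx+\sqrt\ell\int h\cdot\phi(V)\,d\mathcal W-\ell\int h\cdot\phi(V)\,\mu\,dx.$$

The second term satisfies the bound in (11) by the Burkholder-Davis-Gundy inequality, and the third by (9). For the first, $|V_x-x|\le\sqrt\ell\,\Gamma$ implies

$$|\phi(V_x)\eta_x-\phi(x)|\le C\Gamma\Big(\sqrt\ell+\frac{\sqrt\ell\,|U_x|}{1-x}+\frac{\ell}{R_x}\Big).$$

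The variable $R_x$ is the norm of a three-dimensional Gaussian vector with variance $\sigma^2=\ell x(1-x)$ in each coordinate. Bounding its density gives $P(R_x<r\sigma)\le Cr^3$, and so $\|R_x^{-1}\|_{L^{11/4}}\le C/\sigma$. Since $\Gamma$ has all moments, the last display has $L^{5/2}$ norm at most $C\sqrt{\ell/(x(1-x))}$. Minkowski's inequality and Cauchy-Schwarz give (11). □

Two consequences will be used later. Since $K_g\le C$, the density of $t_i$ in the recording window is at most $C^i(T+3)^{i-1}/(i-1)!$. Hence the spike count $\mathcal N$ has uniformly bounded moments, and the firing rate $\rho$ is bounded above. Also, $\rho$ is at least the density of $t_1$. Thus

$$E\mathcal N^2\le C,\qquad c\le\rho(s)\le C\quad(-1\le s\le T).\tag{12}$$

**Lemma 2.** *For independent channels there is $\kappa>0$ such that, for every $\lambda>0$ and every bounded, compactly supported $h$,*

$$\int_0^{1/\lambda}\|X_\ell h\|_\lambda^2\frac{d\ell}{\ell}\ge\kappa\|h\|_\lambda^2,\qquad \int_0^{1/\lambda}\|X_\ell h-X_{\ell/2}h\|_\lambda^2\frac{d\ell}{\ell}\ge\kappa\|h\|_\lambda^2.$$

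*Proof.* The second inequality implies the first with $\kappa/4$, so we prove the second. For $z=\lambda+i\omega$, let

$$\hat h(z)=\int e^{-zt}h(t)\,dt,\qquad\Phi(\zeta)=\int_0^1e^{\zeta x}\phi(x)\,dx.$$

The transform of $X_\ell h$ is $\hat h(z)\cdot\Phi(z\ell)$, with the bilinear dot product. For $b\in\mathbb C^J$ and $|\zeta|=1$, consider

$$\int_{1/2}^1\big|b\cdot\big(\Phi(r\zeta)-\Phi(r\zeta/2)\big)\big|^2\frac{dr}{r}.$$

If this vanishes, the entire function $b\cdot(\Phi(u)-\Phi(u/2))$ is zero. Its Taylor coefficients give $\int_0^1x^m\,b\cdot\phi(x)\,dx=0$ for all $m\ge1$. By Weierstrass approximation and independence, $b=0$.

By compactness, the displayed integral is at least $\kappa|b|^2$, uniformly in $\zeta$. Take $\zeta=z/|z|$, $r=|z|\ell$ and $b=\hat h(z)$. The corresponding lengths satisfy $\ell\le1/|z|\le1/\lambda$. Integration over $\omega$ and Plancherel's theorem complete the proof. □

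**Lemma 3.** *Let the channels be independent, and let $g,\tilde g$ be bounded and agree on $[a,a+\varepsilon]$. Suppose that $K_g(s,\ell)=K_{\tilde g}(s,\ell)$ for almost all $(s,\ell)$ with $\ell<\varepsilon$ and $[s,s+\ell]\subset[a,b]$. Then $g=\tilde g$ almost everywhere on $[a,b]$.*

*Proof.* Let $h=(g-\tilde g)1_{[a,b]}$ and $\ell\le1/\lambda<\min(\varepsilon,\ell_1)$. If $s\notin[a,b]$, then $X_\ell h(s)=0$. If $[s,s+\ell]\subset[a,b]$, integrating Lemma 1 along the segment from $\tilde g$ to $g$ gives, almost everywhere,

$$|X_\ell h(s)|\le C\sqrt\ell\,|h|_{s,\ell}.$$

In the remaining case, $b-\ell<s\le b$ and $|X_\ell h(s)|\le C$. Lemma 2 and (6) yield

$$\kappa\|h\|_\lambda^2\le C\lambda^{-1}\big(\|h\|_\lambda^2+e^{-2\lambda b}\big).$$

For large $\lambda$, it follows that $\int|h|^2\le e^{2\lambda b}\|h\|_\lambda^2\le C/\lambda$. Let $\lambda\to\infty$. □

*Proof of Theorem 1.* The density of $t_1$ is positive, and $K_g(s,\cdot)$ is the conditional density of $t_2-t_1$ given $t_1=s$. The two cells therefore have the same $K$ for almost all intervals in $[-2,T+1]$. Both inputs vanish on $[-2,-1]$, so Lemma 3 proves (a).

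For (b), choose a basis for the span of the curves of both cells. By analyticity it is linearly independent on $[0,1]$. Express both currents in this basis and apply (a). □

## Appendix B: Proof of Theorem 2

Change coordinates so that $G$ is the identity, and require $\lambda\ge1/\ell_1$. Fix a direction $u\in\mathbb R^d$ and put $h=\mathbf xu$. The second derivative of the bracket in (3) is

$$w(\ell_i)F''[h](t_i,\ell_i)-\int_{\ell_0}^{1/\lambda}e^F\big(F''[h]+F'[h]^2\big)(t_i,\ell)\,\frac{d\ell}{\ell}.$$

By Lemma 1, $F$ is bounded and $F'[h]^2\ge\frac12(X_\ell h)^2-C\ell|h|_{s,\ell}^2$. Hence $-\nabla^2\mathcal L(\theta)\succeq Q$, where

$$u^{\mathsf T}Qu=\sum_{-1\le t_i\le T}e^{-2\lambda t_i}\Big[\int_{\ell_0}^{1/\lambda}\big(c\,(X_\ell h(t_i))^2-C\ell|h|_{t_i,\ell}^2\big)\frac{d\ell}{\ell}-Cw(\ell_i)\,\ell_i\,|h|_{t_i,\ell_i}^2\Big].$$

The random symmetric matrix $Q$ does not depend on $\theta$. Take its expectation given the stimulus. By (6), (12) and $K_{\theta^*}\le Ck$,

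$$E[u^{\mathsf T}Qu\mid\mathbf x]\ge c_1\int_{\ell_0}^{1/\lambda}\|X_\ell h\|_\lambda^2\frac{d\ell}{\ell}-\frac{C_1}{\lambda}\|h\|_\lambda^2,$$

with $c_1,C_1$ independent of $\lambda$ and $\ell_0$. We have used that $X_\ell h$ vanishes outside $[-1,T]$.

Fix $\lambda$ with $C_1/\lambda\le c_1\kappa/4$. By Lemma 2, monotone convergence, and compactness of the unit sphere of $\mathcal S$, we can fix $\ell_0>0$ so that the integral is at least $\kappa\|h\|_\lambda^2/2$ for all $h\in\mathcal S$. Since $\|h\|_\lambda^2\ge e^{-2\lambda T}u^{\mathsf T}G_{\mathbf x}u$, we obtain $EQ\succeq2c_2\,\mathrm{Id}$ for some $c_2>0$.

The essential supremum norm and the $L^2$ norm are equivalent on $\mathcal S$, and $w$ is now bounded. Thus

$$|u^{\mathsf T}Qu|\le C\mathcal N\,u^{\mathsf T}G_{\mathbf x}u.$$

Summing over an eigenbasis of $Q$ bounds its Frobenius norm by $C\mathcal N\operatorname{tr}G_{\mathbf x}$. The bound (12) holds conditionally on $\mathbf x$, so the average $Q_n$ over trials satisfies

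$$E\|Q_n-EQ\|_F^2\le CD/n.$$

Let $\mathcal E$ be the event $\|Q_n-EQ\|_F\le c_2$. By Chebyshev's inequality it has the stated probability. On it, $\nabla^2\mathcal L_n\preceq-c_2\,\mathrm{Id}$ throughout $\Theta$.

At $\theta^*$, the gradient of each bracket in (3) has conditional mean zero given $t_i$ and $\mathbf x$. Lemma 1 also gives

$$|u\cdot\nabla\mathcal L(\theta^*)|^2\le C\mathcal N^2u^{\mathsf T}G_{\mathbf x}u.$$

Hence $E|\nabla\mathcal L_n(\theta^*)|^2\le Cd/n$. On $\mathcal E$, strong concavity and $\mathcal L_n(\hat\theta)\ge\mathcal L_n(\theta^*)$ imply

$$|\hat\theta-\theta^*|\le2|\nabla\mathcal L_n(\theta^*)|/c_2.$$

This proves the error bound. □

## Appendix C: Proof of Theorem 3

Write the drift in (4) as $a(t)+\gamma(t)(1-v)$. Here $a$ is the current at threshold and $\gamma$ is the total conductance. Because $E_e\ne E_i$, an invertible linear change of $g$ lets us take

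$$(a,\gamma)=(a_0,\gamma_0)+g,\qquad\phi(v)=(1,1-v).$$

The class $\mathcal G_\beta$ remains convex and compact, and lies between two Hölder balls.

### The upper bound

*A moment equation.* For $u<t$, define

$$A(u,t)=e^{\int_u^t\gamma},\qquad B=\int_u^ta(r)A(u,r)\,dr,\qquad\Sigma=\int_u^tA(u,r)^2dr.$$

Without the threshold, the voltage started from $1-y$ at time $u$ is Gaussian. Its density at voltage 1 and time $t$ is

$$p_g^y(u,t)=\frac{A(u,t)}{\sqrt{2\pi\Sigma}}\exp\Big(-\frac{(y-B)^2}{2\Sigma}\Big).$$

For $\ell=t-u\le1$, we have $c\le p_g^1/(\ell k(\ell))\le C$ and $p_g^0\le C\ell^{-1/2}$. The strong Markov property gives Fortet's equation,

$$p_g^1(s,t)=\int_s^tK_g(s,u-s)\,p_g^0(u,t)\,du.\tag{13}$$

For successive spikes at $s$ and $\tau$, put

$$m_g(s,\ell,\tau)=\frac{p_g^1(s,s+\ell)-1\{\tau<s+\ell\}\,p_g^0(\tau,s+\ell)}{\ell\,k(\ell)}.$$

Let $\bar m_g(s,\ell)$ be its conditional mean over $\tau$ under the true conductances $g^*$. By (13), $\bar m_{g^*}=0$.

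*Dependence on the conductances.* For a direction $h=(h_1,h_2)$, let $H(t)=\int_{-\infty}^th$. On an interval $[u,t]$ of length $\ell\le1$, let $\bar H$ be the average of $H$, and set

$$[H]_{u,t}=|H(u)|+|H(t)|+\frac1\ell\int_u^t|H|.$$

Denote the derivative in direction $h$ by a dot. Then $\dot A(u,r)=A(u,r)\big(H_2(r)-H_2(u)\big)$. Integrating by parts in $\int h_1A$, we find

$$\dot B=H_1(t)-H_1(u)+O(\ell[H]_{u,t}),\qquad\dot\Sigma=2\ell\big(\bar H_2-H_2(u)\big)+O(\ell^2[H]_{u,t}).$$

Also $B=O(\ell)$ and $\Sigma=\ell+O(\ell^2)$, with $\Sigma\ge c\ell$. Integration by parts in (2) gives

$$X_\ell h(u)=\frac{H_1(t)-H_1(u)+\bar H_2-H_2(u)}{\ell}=:\mathsf X_\ell H(u).$$

Differentiating the formula for $p^y_g$ now yields

$$\dot p^1/p^1=X_\ell h(u)+O([H]_{u,t}),\qquad\dot p^0/p^0=O([H]_{u,t}).\tag{14}$$

Take $h=g-g^*$ and integrate (14) along the segment from $g^*$ to $g$. Since $K_{g^*}\le Ck$, we obtain

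$$\bar m_g(s,\ell)=\varpi(s,\ell)\,X_\ell h(s)+\mathcal R(s,\ell),\qquad c\le\varpi\le C,\tag{15}$$

where, with $t=s+\ell$,

$$|\mathcal R|\le C[H]_{s,t}+C\int_s^t\frac{k(u-s)}{\ell k(\ell)\sqrt{2\pi(t-u)}}\,[H]_{u,t}\,du.$$

The kernel in this integral has mass one, by (13) for zero drift. Thus $|\mathcal R|\le C\int|H(s+\ell x)|\,\nu_\ell(dx)$ for a probability measure $\nu_\ell$ independent of $s$.

*Stability.* For $\lambda\ge1$, use the inner product

$$\langle F_1,F_2\rangle_*=\int_{-1}^T\int_{1/(2\lambda)}^{1/\lambda}e^{-2\lambda s}F_1(s,\ell)F_2(s,\ell)\,\frac{d\ell}{\ell}\,ds.$$

By (5), $\|\mathcal R\|_*\le C\|H\|_\lambda$. We claim that

$$\|Xh\|_*\ge c\lambda\|H\|_\lambda.\tag{16}$$

Since $\hat h(z)=z\hat H(z)$, Plancherel's theorem reduces this to

$$\int_{1/2}^1|\zeta\,b\cdot\Phi(r\zeta)|^2\frac{dr}{r}\ge c|b|^2\qquad(\operatorname{Re}\zeta=1).$$

For each $\zeta$ the form is positive definite, by the argument of Lemma 2. Moreover,

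$$r\zeta\,b\cdot\Phi(r\zeta)=b_1e^{r\zeta}-(b_1+b_2)+O(|b|/|\zeta|).$$

As $|\zeta|\to\infty$, the Riemann-Lebesgue lemma shows that the form converges to

$$\int_{1/2}^1\big(e^{2r}|b_1|^2+|b_1+b_2|^2\big)r^{-3}dr,$$

which is also positive definite. Continuity in $\zeta$ proves (16).

For $\Psi\in L^2([-1,T+1];\mathbb R^2)$, with norm $\|\Psi\|$, define

$$z_g(\Psi)=\langle\mathsf X\Psi,\rho\,\bar m_g\rangle_*,$$

where $\rho$ is the true firing rate. By (12) and (15),

$$z_g(H)\ge c\|Xh\|_*^2-C\|Xh\|_*\|H\|_\lambda.$$

By (16), we can fix $\lambda$ so large that the second term is at most half the first. The norms $\|H\|_\lambda$ and $\|H\|$ are then equivalent, because $H$ vanishes before 0 and is constant after $T$. The map $\mathsf X$ is bounded from $\|\cdot\|$ to $\|\cdot\|_*$. We conclude that

$$z_g(H)\ge c\|H\|^2,\qquad|z_g(\Psi)|\le C\|\Psi\|\,\|H\|.\tag{17}$$

*The estimator.* Divide $[-1,T+1]$ into $N$ equal cells. Let $(\Psi_j)$ be the orthonormal Legendre basis of $\mathbb R^2$-valued piecewise polynomials of degree at most $\lceil\beta\rceil$, and let $\Pi$ be the projection onto their span. Then

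$$\sum_j|\Psi_j(t)|^2\le CN,\qquad\|H-\Pi H\|\le CN^{-\beta-1}.$$

From one trial, form the vector $Y_g$ with coordinates

$$Y_{g,j}=\sum_{-1\le t_i\le T}e^{-2\lambda t_i}\int_{1/(2\lambda)}^{1/\lambda}\mathsf X_\ell\Psi_j(t_i)\,m_g(t_i,\ell,t_{i+1})\,\frac{d\ell}{\ell}.$$

It uses only recorded spikes, and $EY_{g,j}=z_g(\Psi_j)$. Let $\bar Y_g$ be its average over trials, and let $\hat g$ be a measurable minimizer of $|\bar Y_g|$ over $\mathcal G_\beta$.

Let $\mathsf d(g,g')$ be the supremum distance between the antiderivatives of $g$ and $g'$. The singularity $(s+\ell-\tau)^{-1/2}$ in $m_g$ is integrable in $\ell$, uniformly in $\tau$. Thus (14) and Minkowski's inequality give

$$|Y_g|\le C\mathcal N\sqrt N,\qquad|Y_g-Y_{g'}|\le C\mathcal N\sqrt N\,\mathsf d(g,g').$$

The antiderivatives are uniformly Lipschitz, so the $\epsilon$-entropy of $(\mathcal G_\beta,\mathsf d)$ is at most $C/\epsilon$.

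Put $\Delta=\sup_g|\bar Y_g-EY_g|$. Symmetrize with random signs and condition on the trials. The norm of a sum of vectors $v_i$ with random signs is sub-Gaussian at scale $(\sum|v_i|^2)^{1/2}$, in any Euclidean dimension. Dudley's chaining bound therefore applies (Ledoux and Talagrand, 1991, chapters 4 and 11), and its entropy integral is finite. With (12), this gives

$$E\Delta^2\le CN/n.$$

Since $EY_{g^*}=0$, the vector $(z_{\hat g}(\Psi_j))_j$ has norm at most $2\Delta$. Apply (17) with $g=\hat g$:

$$c\|H\|^2\le z_{\hat g}(\Pi H)+z_{\hat g}(H-\Pi H)\le\big(2\Delta+CN^{-\beta-1}\big)\|H\|.$$

Convolving $h=H'$ with a smooth, compactly supported kernel of order $\lceil\beta\rceil$ and width $1/N$ shows that $\|h\|\le C(N^{-\beta}+N\|H\|)$. Therefore

$$E\|\hat g-g^*\|^2\le C\big(N^{-2\beta}+N^3/n\big).$$

Take $N=\lceil n^{1/(2\beta+3)}\rceil$.

### The lower bound

Keep $a=a_0$, and let $\gamma=\gamma_0+h$ with $h$ scalar and bounded. Put $\delta=\sup|H|\le1$. We first show that the distributions of one trial satisfy

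$$\mathrm{KL}(P_h\,\|\,P_0)\le C\delta^2.\tag{18}$$

After a spike at $s$, the process $1-A(s,t)(1-V_t)$ starts at 0 and reaches 1 when $V$ does. Its differential is $A\,(a_0\,dt+dW)$. In the clock $\Sigma(s,t)$, it is a Brownian motion with drift $a_0/A$. Hence (8) gives

$$K_h(s,\ell)=A(s,s+\ell)^2\,k(L)\,e^{\Lambda(L,b)},\qquad L=\Sigma(s,s+\ell).$$

Here $b(x)=a_0/A(s,u(x))$, where $\Sigma(s,u(x))=xL$, and

$$\Lambda(L,b)=\log E\exp\Big(\int_0^1b\,dV^L-\frac L2\int_0^1b^2dx\Big),\qquad V_x^L=1-|(1-x)\mathbf e+\sqrt L\,U_x|.$$

Let $\ell\le T+4$. Passing from 0 to $h$ multiplies $A$, $\Sigma$ and $L$ by $e^{O(\delta)}$. It therefore changes $u(x)$ and $b(x)$ by $O(\delta)$, uniformly in $x$. We bound the effects of $b$ and $L$ on $\Lambda$ separately.

Since $b$ is bounded, the exponent in (10) is at most $C\Gamma$ for all the lengths considered. Thus $EZ\ge c$ and $EZ^2\le C$. The derivative of $\Lambda$ in a direction $\dot b$ is

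$$E\Big[Z\int\dot b\,(dV^L-Lb\,dx)\Big]\Big/EZ,$$

which is $O(\sup|\dot b|)$ by (7), (9) and Cauchy-Schwarz.

For the unperturbed profile $b$, the derivative $b'$ is bounded and $\int b\,dV^L=b(1)-\int b'V^Ldx$. The exponent defining $\Lambda$ is then $O(1+\sup|U|)$, and the change in $L$ alters it by $O(\delta(1+\sup|U|))$.

Together these bounds show that $\Lambda$ changes by $O(\delta)$. The term $\log k(L)$ changes by $O(\delta/\ell)$. Both $K_h$ and $K_0$ are comparable to $k$ by Lemma 1, so

$$|K_h(s,\ell)-K_0(s,\ell)|\le C\delta\,k(\ell)/\ell.$$

The probability of no further recorded spike consequently changes by $O(\delta)$, and it is at least $c\int_{T+3}^{T+4}k$. Since $\int k(\ell)\ell^{-2}d\ell<\infty$, the two laws of the next interval, censored at time $T+1$, have $\chi^2$ divergence at most $C\delta^2$. The chain rule for relative entropy and (12) prove (18).

Now fix a nonzero smooth function $\Upsilon$ supported in $(0,1)$. For $\omega\in\{0,1\}^N$, put

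$$H_\omega(t)=\epsilon N^{-\beta-1}\sum_{j=0}^{N-1}\omega_j\,\Upsilon(Nt/T-j),\qquad h_\omega=H_\omega'.$$

For small fixed $\epsilon$, these perturbations lie in $\mathcal G_\beta$. For $N\ge8$, the Varshamov-Gilbert lemma supplies at least $2^{N/8}$ of them with pairwise squared distances at least $c\epsilon^2N^{-2\beta}$.

Take $N=8+\lceil n^{1/(2\beta+3)}\rceil$. By (18), each $n$-trial distribution has divergence at most $C\epsilon^2N$ from $P_0^{\otimes n}$. For small enough $\epsilon$, Fano's inequality gives a minimax squared error of at least $cN^{-2\beta}$ (Tsybakov, 2009, chapter 2). □

## Appendix D: Proofs of the extensions

*Proof of Theorem 4.* We use two classical results. First, let $q$ be continuous and bounded below on $(-\infty,0]$, and let $y$ be the solution of $y''=(q+2z)y$ that is square integrable there. The Weyl function $m(z)=y'(0)/y(0)$ equals $\sqrt{2z}+o(1)$ as $z\to+\infty$, and it determines $q$. This is the Borg-Marchenko theorem; see Gesztesy and Simon (2000). Second, a potential on $[0,1]$ is determined by its Dirichlet-Dirichlet and Neumann-Dirichlet spectra (Borg, 1946; Levinson, 1949).

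For $z>0$, let $\psi_z(v)$ be the Laplace transform of the time to spike from $v$ under the baseline drift. It satisfies

$$\tfrac12\psi_z''+f\psi_z'=z\psi_z,\qquad0<\psi_z\le1,\qquad\psi_z(1)=1.$$

The mean value theorem and Gronwall's inequality, on intervals of length $1/(1+|v|)$, give $|\psi_z'(v)|\le C_z(1+|v|)$.

Intervals beginning after $T$ show that $\psi_z(0)=\tilde\psi_z(0)$. For an interval beginning at $s<T$ and ending at $\tau$, Itô's formula gives

$$\begin{aligned}Ee^{-z(\tau-s)}&=\psi_z(0)+E\int_s^{\tau\wedge T}e^{-z(u-s)}I(u,V_u)\psi_z'(V_u)\,du\\&=\psi_z(0)+\psi_z'(0)\int_s^TI(u,0)\,du+o(T-s).\end{aligned}$$

The left side agrees in the two cells for almost every $s$. Let $r\ne0$ be the limit of $I(t,0)$. Choose such $s\uparrow T$ along a sequence on which the average of $\tilde I(\cdot,0)$ over $[s,T]$ converges, say to $\tilde r$. Then $r\psi_z'(0)=\tilde r\tilde\psi_z'(0)$ for all $z$.

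Put $q=f^2+f'$ and $y(v)=\psi_z(v)\exp\int_0^vf$, so that $y''=(q+2z)y$. By Girsanov's formula, $y(v)$ is a constant multiple of

$$E_v\exp\Big(-\frac12\int_0^\tau(q(W_u)+2z)\,du\Big),$$

where $\tau$ is now the Brownian hitting time of 1. Since $q$ is bounded below, $y$ decays exponentially at $-\infty$ for large $z$. Hence $m(z)=f(0)+\psi_z'(0)/\psi_z(0)$, and

$$r\big(m-f(0)\big)=\tilde r\big(\tilde m-\tilde f(0)\big).$$

The asymptotics of $m$ give first $r=\tilde r$, then $f(0)=\tilde f(0)$, and so $m=\tilde m$. Therefore $q=\tilde q$ below the reset.

Let $\mathsf c(z)$ and $\mathsf s(z)$ be the values at 1 of the solutions with initial data $(1,0)$ and $(0,1)$ at 0. They are entire and $O(e^{C\sqrt{|z|}})$. Moreover,

$$\mathsf c+m\,\mathsf s=\frac{y(1)}{y(0)}=\frac{\exp\int_0^1f}{\psi_z(0)}.$$

The left side is asymptotic to $e^{\sqrt{2z}}$ in both cells. Thus $\int_0^1f=\int_0^1\tilde f$, and

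$$\mathsf c-\tilde{\mathsf c}=-m\,(\mathsf s-\tilde{\mathsf s}).$$

Suppose that $\mathsf s\not\equiv\tilde{\mathsf s}$. Then $m$ is meromorphic, and by Jensen's formula it has $O(\sqrt R)$ poles in $|z|\le R$. The Dirichlet operator $-d^2/dv^2+q$ on the half-line then has discrete spectrum, with $O(\sqrt R)$ eigenvalues below $R$. By the min-max principle, it has at least as many as the Dirichlet operator on $[-L,0]$, whose count is asymptotic to $L\sqrt R/\pi$. As $L$ is arbitrary, this is a contradiction.

Thus $\mathsf s=\tilde{\mathsf s}$ and $\mathsf c=\tilde{\mathsf c}$. Their zeros give the two spectra, so $q=\tilde q$ on $[0,1]$. Finally, $f$ and $\tilde f$ both solve $f'=q-f^2$ with the same value at 0. □

*Proof of Theorem 5.* Part (b) follows from (a) as before, so let $h=g-\tilde g$.

Given the state $\xi$ just after a spike at $s$, the intrinsic current is a nonanticipating functional of the voltage path. It has linear growth and does not involve $g$. The proof of Lemma 1 therefore applies to the conditional log-density ratio $F_g(s,\ell\mid\xi)$, uniformly in $\xi$.

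On the bridge, the drift differs from $f(x,\xi)+g(s+\ell x)\cdot\phi(x)$ by at most $C\sqrt\ell\,\Gamma$. Let $\bar f(\xi)=\int_0^1f(x,\xi)\,dx$. By (7) and (9), the variable $\log Z-\bar f(\xi)-X_\ell g(s)$ has $L^2$ norm $O(\sqrt\ell)$. Using $|e^u-1|\le|u|(1+e^u)$ and $EZ^2\le C$, we obtain, for $\ell\le\ell_1$,

$$F_g(s,\ell\mid\xi)=X_\ell g(s)+\bar f(\xi)+O(\sqrt\ell).\tag{19}$$

Let $\pi_s,\tilde\pi_s$ be the distributions of $\xi$ just after the first spike, given $t_1=s$. Let $\delta(s)$ be their total variation distance for $s\in[-1,T]$, and zero elsewhere. Equality of the spike-train distributions gives, for almost all such $s$ and $\ell\le\ell_1$,

$$\int e^{F_g(s,\ell\mid\xi)}\pi_s(d\xi)=\int e^{F_{\tilde g}(s,\ell\mid\xi)}\tilde\pi_s(d\xi).$$

Let $\epsilon(\xi)$ be the remainder in (19) for $\tilde g$, and put

$$\Omega(r)=\log\int e^{\bar f+r\epsilon}d\pi_s-\log\int e^{\bar f+r\epsilon}d\tilde\pi_s.$$

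By Lemma 1, $X_\ell h(s)+\Omega(1)=O(\sqrt\ell\,|h|_{s,\ell})$. The derivative $\Omega'(r)$ is the difference of two weighted means of $\epsilon$, with weights bounded above and below. It is therefore $O(\sqrt\ell\,\delta(s))$. Since $\Omega(0)$ does not depend on $\ell$, subtracting the relations for $\ell$ and $\ell/2$ gives

$$|X_\ell h(s)-X_{\ell/2}h(s)|\le C\sqrt\ell\,\big(|h|_{s,\ell}+|h|_{s,\ell/2}+\delta(s)\big).\tag{20}$$

For $s\notin[-1,T]$, the left side is zero.

It remains to bound $\delta$. Consider the initial state together with the voltage path stopped at $t_1\wedge t\wedge T$. By Girsanov's formula, its relative entropy between the two cells is

$$\frac12E\int_{-2}^{t_1\wedge t\wedge T}(h\cdot\phi(V))^2du\le C\int_{-\infty}^t|h|^2.$$

The density of $t_1$ is bounded below on $[-1,T]$. Data processing, the chain rule and Pinsker's inequality thus give

$$\int_{-\infty}^t\delta^2\le C\int_{-\infty}^t|h|^2.$$

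Multiply by $2\lambda e^{-2\lambda t}$ and integrate in $t$ to obtain $\|\delta\|_\lambda^2\le C\|h\|_\lambda^2$. Now (6), (20) and the second inequality of Lemma 2 imply $\kappa\|h\|_\lambda^2\le C\lambda^{-1}\|h\|_\lambda^2$. Taking $\lambda$ large gives $h=0$. □

*Proof of Theorem 6.* Compare two cells with the same spike-train distribution, and choose $\varepsilon\le1$ valid for both. By Lemma 1, $t_1$ and $(t_1,t_2)$ have positive densities.

An interval shorter than $\varepsilon$ that begins at $t_1$ is governed by $g^{(1)}(t)=g(t)+\chi(t+2)$. This function does not depend on $t_1$ and vanishes on $[-2,-2+\varepsilon]$. By Lemma 3, it agrees in the two cells almost everywhere on $[-2,T+1]$.

Given $t_1$, a short interval beginning at $t_2$ is governed by $g^{(1)}(t)+\chi(t-t_1)$, which agrees in the two cells on $[t_1,t_1+\varepsilon]$. For almost every $t_1$, Lemma 3 gives $\chi=\tilde\chi$ almost everywhere on $[0,T+1-t_1]$. Let $t_1\downarrow-2$, and then recover $g$ from $g^{(1)}$. □
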